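# Capacity of Large Arrays With Unknown Channel and Unknown Gaussian Interference, Achieved by Loaded Linear Filters With Decision Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how fast one antenna can transmit to an $M$-antenna receiver that knows neither the channel vector nor the covariance matrix of the Gaussian interference. In every block of $N$ symbols, a fixed channel–covariance pair is rotated by a new uniformly distributed unitary matrix. The covariance eigenvalues are bounded away from zero and infinity, the channel has bounded norm and arbitrary alignment, and $M/N\to c\in(0,\infty)$. We prove that the capacity with equal-energy blocks converges to an explicit spectral average of $-\log\mathsf{MSE}$. Here $\mathsf{MSE}$ is the normalized error of the clairvoyant Wiener filter with a complex diagonal loading factor. Under an average power constraint, the limit is the concave majorant of this function of the power. Sample matrix inversion filters with a suitable loading matrix, retrained on decoded symbols, approach this limit, and the loading can be calibrated from one block. If the channel vector is revealed to the receiver, $\log(1+\mathsf{SNR})$ replaces $-\log\mathsf{MSE}$ and the capacity is strictly larger. With equal-energy blocks and clairvoyant SNR $\gamma$, the worst-case limit is $\log(1+\gamma)-c\log(1+\gamma/c)$ if $c<1$, and zero if $c\ge1$.**

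***Index Terms*—Decision feedback, diagonal loading, finite sample size, noncoherent capacity, random matrix theory, unknown interference.**

## I. Introduction

An adaptive array separates a signal from interference with a linear filter. The best filter depends on the channel vector $\mathbf h$ and on the covariance matrix $\mathbf R$ of the interference plus noise. When both are known, this filter loses no information, and power $P$ supports the rate $\log(1+P\mathbf h^H\mathbf R^{-1}\mathbf h)$. In practice, both must be learned within a coherence block whose length $N$ may be comparable to the number of antennas $M$.

Zhang, Rubio, Palomar and Mestre [1] studied this situation for diagonally loaded filters. They estimated $\mathbf h$ and $\mathbf R$ from the same samples and tuned the loading by random matrix theory. They reported performance close to that of loaded filters which are given the true $\mathbf h$. They also remarked that decisions on the data can replace training symbols.

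Three questions follow. What is the best performance of any receiver when both quantities are unknown? Can a loaded linear filter, fed with its own decisions, reach it? How much is the true channel vector worth? Once data can serve as training, output SNR is an incomplete criterion, because it does not charge for pilots. We therefore answer these questions in terms of communication rate.

### A. Literature Review

The finite-sample loss of sample matrix inversion (SMI) was found in [2]. Large-array analyses cover diagonal loading [1], [3] and general eigenvalue shrinkage [4], [5]. These works optimize within a given family of filters. A converse over all beamformers appears in [6], for a known steering vector, fixed dimension and a growing number of snapshots.

The classical theory of noncoherent block fading assumes white noise. It gives the structure of optimal inputs [7], high-SNR asymptotics [8] and the mutual information of Gaussian inputs [9]. Successive decoding with channel re-estimation was analyzed for large systems in [10], by the replica method.

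One block of our channel is a rank-one spiked matrix. For white noise, the limiting mutual information of such models is known [11]. Structured noise is treated in [12], [13], where it is independent of the spike and drawn from a trace ensemble. Neither property is assumed here. The channel may be aligned with the interference, and averaging over the unknown orientation makes the likelihood a full-rank integral over the unitary group. We know of no earlier capacity formula for this setting.

Several of our ingredients are borrowed. Turning the chain rule into a decision-feedback receiver follows [14], [15]. Our formula is a relative entropy between spectral measures, of the kind found in sum rules [16]. Splitting an entropy into a coarse part and a part controlled by a logarithmic Sobolev inequality is familiar from hydrodynamic limits [17].

### B. Methodology and Contributions

We consider one data stream in complex Gaussian interference, with a uniformly random orientation in each block. We let $M/N\to c$ under the spectral assumptions (A1)–(A3) below, and prove four results.

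1. The capacity has an explicit limit at every power, for every limiting interference spectrum and channel alignment (Theorem 1).
2. Loaded SMI filters with feedback of decoded codewords approach this limit. The loading is a function of the sample correlation matrix of the whole block, and it can be learned from data (Theorem 2).
3. The capacity with a perfect channel vector also has an explicit limit, which is strictly larger whenever the signal does not vanish (Theorem 3).
4. For equal-energy blocks, the worst case at a given clairvoyant SNR has a closed form (Theorem 4).

The main difficulty is the converse. We show that, to leading order, a receiver learns only how the energy of the codeword is distributed over the spectrum of the data. To do so, we prove that the posterior is almost invariant under rotations that mix singular vectors with nearby singular values.

### C. Organization of the Paper

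Section II describes the channel and the receiver. Section III states the general results, Section IV treats the worst case, and Section V discusses limitations. The proofs of the theorems are in the Appendix.

### D. Notation

Bold letters are vectors and matrices. The superscripts $*$, $T$ and $H$ mean conjugate, transpose and conjugate transpose. We write $\|\cdot\|$ for the Euclidean or spectral norm, $[\mathbf A,\mathbf B]=\mathbf A\mathbf B-\mathbf B\mathbf A$, and $\tau(\mathbf A)=N^{-1}\mathsf{tr}\,\mathbf A$. Mutual information is $I(\cdot;\cdot)$, differential entropy is $\mathsf H$, and logarithms are natural.

Scalar functions act on Hermitian matrices through their eigenvalues. The spectral measure of $\mathbf A$ at $\mathbf x$ is the measure that integrates $\varphi$ to $\mathbf x^H\varphi(\mathbf A)\mathbf x$. The Stieltjes transform of $\sigma$ is $\int(\lambda-z)^{-1}d\sigma(\lambda)$.

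## II. Problem Formulation

### A. Signal Model

Fix $\mathbf h\in\mathbb C^M$ and a positive definite $\mathbf R$. For an input block $\mathbf s=[s(1),\dots,s(N)]^T$, let

$$\mathbf Y=[\mathbf y(1),\dots,\mathbf y(N)]=\mathbf h\mathbf s^T+\mathbf R^{1/2}\mathbf Z,\tag{1}$$

where $\mathbf Z$ is standard complex Gaussian noise. The receiver observes $\mathbf\Phi\mathbf Y$, where $\mathbf\Phi$ is a Haar unitary matrix known to neither end. Both $\mathbf\Phi$ and $\mathbf Z$ are drawn independently in each block. The actual channel and covariance are therefore $\mathbf\Phi\mathbf h$ and $\mathbf\Phi\mathbf R\mathbf\Phi^H$.

Define

$$\mathbf S=\tfrac1N\mathbf Y\mathbf Y^H,\qquad \mathbf G=\tfrac1N\mathbf Y^H\mathbf Y .$$

The matrix $\mathbf G$ is a function of $\mathbf\Phi\mathbf Y$, and the law of $\mathbf\Phi\mathbf Y$ given $\mathbf Y$ depends only on $\mathbf G$. Hence $I(\mathbf s;\mathbf\Phi\mathbf Y)=I(\mathbf s;\mathbf G)$.

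### B. Design Criteria

The capacities per symbol with equal-energy blocks and with an average power constraint are

$$C_N^{\rm eq}(P)=\sup_{\|\mathbf s\|^2=NP}\frac{I(\mathbf s;\mathbf G)}N,\qquad C_N(P)=\sup_{\mathsf E\|\mathbf s\|^2\le NP}\frac{I(\mathbf s;\mathbf G)}N .$$

They bound the rate of every code and receiver, including those that know $(\mathbf h,\mathbf R)$ up to the rotation. The benchmark with a perfect channel vector is

$$C_N^{\mathbf h}(P)=\sup_{\mathsf E\|\mathbf s\|^2\le NP}\frac{I(\mathbf s;\mathbf\Phi\mathbf Y,\mathbf\Phi\mathbf h)}N .$$

### C. The Procedure for Designing the Filters

The transmitter uses $N$ independent codebooks with i.i.d. $\mathcal{CN}(0,P)$ entries. Codeword $n$ occupies position $n$ in many blocks, and the codewords are decoded in order. At stage $n$, the first $n-1$ symbols of every block are known and serve as training.

Let $\theta$ be a measurable function on $[0,\infty)$ with $0<\inf\theta$ and $\theta\le\theta(0)$. Define the loading matrix

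$$\mathbf\Lambda=\ell(\mathbf S),\qquad \ell(\lambda)=\frac{\lambda\,\theta(\lambda)}{\theta(0)-\theta(\lambda)}\quad(\lambda>0),\qquad\ell(0)=1.\tag{2}$$

With $\mathbf S_n=\frac1N\sum_{j<n}\mathbf y(j)\mathbf y(j)^H$ and $\hat{\mathbf h}_n=\frac1N\sum_{j<n}\mathbf y(j)s(j)^*$, the filter and its output are

$$\mathbf w_n=(\mathbf S_n+\mathbf\Lambda)^{-1}\hat{\mathbf h}_n,\qquad \hat s(n)=\mathbf w_n^H\mathbf y(n).\tag{3}$$

Infinite loading is allowed. The inverse then means $(\mathbf I+\mathbf\Psi\mathbf S_n)^{-1}\mathbf\Psi$, where $\mathbf\Psi=(1/\ell)(\mathbf S)$. If $\mathbf\Lambda$ is a multiple of $\mathbf I$, then (3) is the loaded MMSE filter of [1].

The decoder of codeword $n$ receives only $\hat s(n)$ and the variance estimate

$$\omega_n=\frac P{\theta(0)}\Big(1+\tfrac1N\mathbf y(n)^H(\mathbf S_n+\mathbf\Lambda)^{-1}\mathbf y(n)\Big).$$

Each stage is a memoryless channel with scalar input. Successive decoding [14], [15] therefore achieves every rate below

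$$r_N(\theta)=\frac1N\sum_{n=1}^NI\big(s(n);\hat s(n),\omega_n\big).$$

All $N$ filters of a block follow from one eigendecomposition and a sequence of rank-one updates.

## III. Main Results

We begin with an exact description of this receiver. Define the statistic

$$\hat J(\theta)=1+\frac1N\log\det\theta(\mathbf G)-\frac{\mathbf s^T\theta(\mathbf G)\mathbf s^*}{NP}.\tag{4}$$

*Lemma 1:* The pair $(\hat s(n),\omega_n)$ depends only on $\mathbf G$ and the earlier symbols, so it is unaffected by $\mathbf\Phi$. For $\mathbf s\sim\mathcal{CN}(\mathbf 0,P\mathbf I)$,

$$\mathsf E\hat J(\theta)\le r_N(\theta)\le I(\mathbf s;\mathbf G)/N.$$

*Proof:* By (2), $\theta(\mathbf G)^{-1}=\theta(0)^{-1}(\mathbf I+\mathbf Y^H\mathbf\Psi\mathbf Y/N)$. Hold $\mathbf Y$ fixed, and let $q$ be the auxiliary law $\mathbf s^*\sim\mathcal{CN}(\mathbf 0,P\theta(\mathbf G)^{-1})$. Let $\mathbf Y_n$ and $\mathbf s_n$ contain the first $n-1$ snapshots and symbols. Under $q$, the conditional mean of $s(n)^*$ given $\mathbf s_n$ is

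$$\mathbf y(n)^H\mathbf\Psi\mathbf Y_n(N\mathbf I+\mathbf Y_n^H\mathbf\Psi\mathbf Y_n)^{-1}\mathbf s_n^*=\mathbf y(n)^H\mathbf w_n .$$

The matrix inversion lemma shows that the conditional variance is $\omega_n$. This proves the first claim, and the upper bound follows from the chain rule.

Let $q_n$ be the $\mathcal{CN}(\hat s(n),\omega_n)$ density and $q_0$ the $\mathcal{CN}(0,P)$ density. Nonnegativity of relative entropy gives $I(s(n);\hat s(n),\omega_n)\ge\mathsf E\log[q_n(s(n))/q_0(s(n))]$. Since $\prod_nq_n=q$, these lower bounds sum to $N\,\mathsf E\hat J(\theta)$. ■

### A. Assumptions and Further Definitions

We let $M,N\to\infty$ with $M/N\to c\in(0,\infty)$ and assume the following.

(A1) The eigenvalues of $\mathbf R$ lie in a fixed compact subset of $(0,\infty)$, and $\|\mathbf h\|$ is bounded.

(A2) The entries of $\mathbf Z$ are i.i.d. $\mathcal{CN}(0,1)$.

(A3) The eigenvalue distribution of $\mathbf R$ converges weakly to $\nu$, and the spectral measure of $\mathbf R$ at $\mathbf h$ converges weakly to $\mu$.

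Given (A1), assumption (A3) always holds along subsequences. No relation between $\mu$ and $\nu$ is required. The limiting clairvoyant SNR at unit power is $\gamma=\int t^{-1}d\mu(t)$.

The eigenvalue distribution of $\mathbf Z^H\mathbf R\mathbf Z/N$ converges to a probability measure $\sigma_0$ [18]. Its Stieltjes transform $m(z)$, for $\operatorname{Im}z>0$, is the unique solution in the upper half-plane of

$$z=-\frac1m+c\int\frac{t\,d\nu(t)}{1+tm}.\tag{5}$$

By [19], $m$ extends continuously to $\mathbb R\setminus\{0\}$. The measure $\sigma_0$ has density $\operatorname{Im}m/\pi$ on $(0,\infty)$ and mass $(1-c)^+$ at zero. It is thus carried by $\mathcal O\cup\{0\}$, where $\mathcal O=\{\lambda>0:\operatorname{Im}m(\lambda)>0\}$. To each point of this set we attach a loading factor:

$$\rho_\lambda=1/m(\lambda)\quad(\lambda\in\mathcal O),\qquad\rho_0=0.$$

For a complex $\rho\notin(-\infty,0)$, put

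$$b(\rho)=\int\frac{d\mu(t)}{t+\rho},\qquad d(\rho)=\int\frac{t\,d\mu(t)}{|t+\rho|^2}.$$

The loaded clairvoyant Wiener filter $P(\mathbf R+P\mathbf h\mathbf h^H+\rho\mathbf I)^{-1}\mathbf h$ has limiting mean-square error (divided by $P$) and output SNR

$$\mathsf{MSE}_P(\rho)=\frac{1+Pd(\rho)}{|1+Pb(\rho)|^2},\qquad\mathsf{SNR}_P(\rho)=\frac{P|b(\rho)|^2}{d(\rho)}.\tag{6}$$

### B. Asymptotic Equivalent of the Capacity

*Theorem 1:* Define

$$\mathcal I(P)=-\int\log\mathsf{MSE}_P(\rho_\lambda)\,d\sigma_0(\lambda),\tag{7}$$

and let $\bar{\mathcal I}$ be its least concave majorant on $[0,\infty)$. Under (A1)–(A3), $\mathcal I$ is continuous, and for every $P>0$,

$$C_N^{\rm eq}(P)\to\mathcal I(P),\qquad C_N(P)\to\bar{\mathcal I}(P).$$

For $\mathbf s\sim\mathcal{CN}(\mathbf 0,P\mathbf I)$, we also have $I(\mathbf s;\mathbf G)/N\to\mathcal I(P)$.

*Proof:* See the Appendix. ■

With $\mathbf h$ and $\mathbf R$ known, the capacity is $-\log\mathsf{MSE}_P(0)$. Having to learn them therefore acts exactly like a random complex diagonal loading. The law of this loading depends only on $c$ and $\nu$.

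### C. Consistent Estimation of a Capacity-Achieving Loading

For $L\ge1$, let $\mathcal T_L$ be the set of $L$-Lipschitz functions $\theta:[0,\infty)\to[1/L,L]$ with $\theta\le\theta(0)$. Take one calibration block with known i.i.d. $\mathcal{CN}(0,P)$ symbols, and let $\hat\theta_L$ maximize (4) over $\mathcal T_L$. This is a concave program in the values of $\theta$ at zero and at the eigenvalues of $\mathbf G$. It uses no knowledge of $\nu$ or $\mu$.

*Theorem 2:* Assume (A1)–(A3) and $P>0$. For every $\delta>0$ and every sufficiently large $L$, the filters (3) applied to new blocks satisfy

$$\Pr\{r_N(\hat\theta_L)\ge\mathcal I(P)-\delta\}\to1.$$

Time sharing between two power levels, each with its own loading, approaches $\bar{\mathcal I}(P)$.

*Proof:* See the Appendix. ■

### D. The Value of a Perfect Channel Vector

*Theorem 3:* Assume (A1)–(A3), $\gamma>0$ and $P>0$. Then

$$C_N^{\mathbf h}(P)\to\mathcal I_{\mathbf h}(P)=\int\log\big(1+\mathsf{SNR}_P(\rho_\lambda)\big)\,d\sigma_0(\lambda).$$

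With $b$ and $d$ evaluated at $\rho_\lambda$,

$$\mathcal I_{\mathbf h}(P)-\mathcal I(P)=\int_{\mathcal O}\log\Big(1+\frac{P|b-d|^2}{d\,|1+Pb|^2}\Big)d\sigma_0>0.\tag{8}$$

Moreover, $\bar{\mathcal I}(P)<\mathcal I_{\mathbf h}(P)$.

*Proof:* See the Appendix. ■

In terms of rate, no combination of training, feedback of decisions and nonlinear processing fully replaces the true channel vector.

## IV. Worst-Case Interference

A designer may know only the clairvoyant SNR. The next result gives the rate that can then be guaranteed.

*Theorem 4:* Fix $P,\gamma>0$.

(a) If $c<1$, the minimum of $\mathcal I(P)$ over all sequences satisfying (A1)–(A3) with this $\gamma$ is

$$\mathcal I_{\min}=\log(1+P\gamma)-c\log(1+P\gamma/c).\tag{9}$$

The filters (3) with

$$\mathbf\Lambda=\frac c{P\gamma}\,\mathbf S,\qquad\theta(0)=1+P\gamma$$

satisfy $\liminf r_N\ge\mathcal I_{\min}$. This guarantee needs only (A2) and $\mathbf h^H\mathbf R^{-1}\mathbf h\to\gamma$, with no bound on the spectrum of $\mathbf R$.

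(b) If $c\ge1$, the infimum of $\bar{\mathcal I}(P)$ over the same sequences is zero.

*Proof:* See the Appendix. ■

Expression (9) has the form of a classical lower bound for white noise: the coherent rate minus the information needed to describe the channel [20]. By Theorem 4, this bound survives arbitrary unknown Gaussian interference when $c<1$, and it is then sharp.

As an example, take $c=1/2$ and $P\gamma=10$. The clairvoyant rate is 3.46 bits per symbol, and (9) gives 1.26 bits. For comparison, train an unloaded SMI filter on a fraction $\kappa>c$ of the block. The formulas of [1] at zero loading give the output SNR $(1-c/\kappa)(P\gamma)^2/(P\gamma+c/\kappa)$. The largest resulting value of $(1-\kappa)\log_2(1+\mathsf{SNR})$ is about 0.58 bits.

## V. Conclusions and Discussion

We have found the large-array capacity of a single-stream link in which the channel and the Gaussian interference have an unknown, uniformly random orientation. The architecture suggested in [1] approaches this capacity when decoded codewords are fed back and the scalar loading is replaced by the matrix (2).

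The converse relies on Gaussian noise, on (A1), and on the random orientation. A receiver with structural knowledge, such as a calibrated array geometry, may do better. The scheme codes over many blocks, and its code rates must be chosen to suit the scenario. We give no rate of convergence. Several streams, fixed constellations and the portfolio problem of [1] are not covered.

## Appendix

We use four standard facts. The letter $C$ denotes constants that do not depend on $N$.

(F1) Let $\hat{\mathbf R}=\frac1N\sum_{j=1}^{N-1}\mathbf n_j\mathbf n_j^H$ with independent $\mathbf n_j\sim\mathcal{CN}(\mathbf 0,\mathbf R)$. For $z<0$ and deterministic $\mathbf\Theta$ of bounded trace norm,

$$\mathsf{tr}\,\mathbf\Theta\big[(\hat{\mathbf R}-z\mathbf I)^{-1}+z^{-1}(\mathbf I+m(z)\mathbf R)^{-1}\big]\to0$$

in probability. See [21] and [1, Lemma 3].

(F2) The variable $\|\mathbf Z\|/\sqrt N$ has bounded moments and converges in probability to $1+\sqrt c$. If $c<1$, the smallest singular value of $\mathbf Z/\sqrt N$ converges to $1-\sqrt c$.

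(F3) Let $f$ be a smooth positive probability density with respect to the uniform measure on a product of unit spheres in $\mathbb C^{n_1},\dots,\mathbb C^{n_K}$. The logarithmic Sobolev inequality on the sphere and its tensorization [22, Ch. 5] give

$$\int f\log f\le\sum_k\frac1{2n_k}\int f\,\|\nabla_k\log f\|^2 .$$

(F4) Let $\boldsymbol\xi\in\mathbb C^N$ be random, and let $\mathbf K$ be a positive definite matrix determined by an observation $W$. Nonnegativity of relative entropy gives

$$\mathsf H(\boldsymbol\xi|W)\le\mathsf E[N\log\pi-\log\det\mathbf K+\boldsymbol\xi^H\mathbf K\boldsymbol\xi].$$

Set $\theta_P(\lambda)=1/\mathsf{MSE}_P(\rho_\lambda)$ on $\mathcal O\cup\{0\}$, and $\theta_P=0$ elsewhere.

*Lemma 2:* Let $\mathbf s^*=\sqrt{NP_N}\,\mathbf x$, where $\|\mathbf x\|=1$ and $P_N\to P\ge0$. In probability, the eigenvalue distribution of $\mathbf G$ converges weakly to $\sigma_0$. The spectral measure of $\mathbf G$ at $\mathbf x$ converges in the same sense to the probability measure $\sigma_P$ with Stieltjes transform

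$$m_P=\frac m{1+Pb(1/m)}.$$

If $c<1$, the masses at zero also converge. The function $m_P$ extends continuously to $\mathcal O$, and

$$d\sigma_0=\theta_P\,d\sigma_P,\qquad\theta_P\le1+P\gamma,\qquad\log\theta_P\in L^1(\sigma_0).\tag{10}$$

In particular, $\mathcal I(P)$ is the relative entropy of $\sigma_0$ with respect to $\sigma_P$.

*Proof:* The signal changes $\mathbf G$ by a matrix of rank at most two, which gives the first claim.

Put $\mathbf v=\mathbf Y\mathbf x/\sqrt N$. Then $\mathbf S=\hat{\mathbf R}+\mathbf v\mathbf v^H$, where $\hat{\mathbf R}$ is as in (F1) and is independent of $\mathbf v\sim\mathcal{CN}(\sqrt{P_N}\mathbf h,\mathbf R/N)$. For $z<0$, the matrix inversion lemma gives

$$\frac1{\mathbf x^H(\mathbf G-z\mathbf I)^{-1}\mathbf x}=-z-z\,\mathbf v^H(\hat{\mathbf R}-z\mathbf I)^{-1}\mathbf v .$$

Given $\hat{\mathbf R}$, the quadratic form has variance $O(1/N)$. By (F1) and (5), the right side converges to

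$$-z+\int\frac{ct\,d\nu(t)+P\,d\mu(t)}{1+tm}=\frac{1+Pb(1/m)}m.$$

Together with (F2), this proves weak convergence to a compactly supported $\sigma_P$. The formula for $m_P$ extends off the negative axis by analyticity. If $c<1$, then $\mathbf S\succeq\hat{\mathbf R}$ and (F2) keep the nonzero eigenvalues away from zero. The masses at zero therefore converge.

Write $\rho=1/m$. Since $\operatorname{Im}(\rho b(\rho))=d(\rho)\operatorname{Im}\rho$, we have $\operatorname{Im}(1/m_P)=(1+Pd)\operatorname{Im}\rho$. This is nonzero on $\mathcal O$. Hence $m_P$ is continuous there, with $\operatorname{Im}m_P=\mathsf{MSE}_P(\rho)\operatorname{Im}m$. Letting $z\uparrow0$ in $-zm_P(z)$ gives $\sigma_P(\{0\})=(1-c)^+/(1+P\gamma)$. Thus $d\sigma_0=\theta_Pd\sigma_P$.

The Cauchy–Schwarz inequality gives $|b|^2\le\gamma d$, and so $|1+Pb|^2\le(1+Pd)(1+P\gamma)$. This bounds $\theta_P$. Since also $\int\theta_P^{-1}d\sigma_0\le1$, the logarithm is integrable. ■

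By conditioning, Lemma 2 also applies to Gaussian inputs, for which $P_N=\|\mathbf s\|^2/N\to P$ in probability.

*Lemma 3:* Let $J(\theta)=1+\int\log\theta\,d\sigma_0-\int\theta\,d\sigma_P$. Then $\sup_{\mathcal T_L}J$ increases to $\mathcal I(P)$ as $L\to\infty$.

*Proof:* Integrating $\log(\theta/\theta_P)\le\theta/\theta_P-1$ against $\sigma_0$ gives $J\le\mathcal I(P)$. For $0<\delta<1$, (10) gives $J(\max\{\theta_P,\delta\})\ge\mathcal I(P)-\delta$.

Approximate $\max\{\theta_P,\delta\}$ in $L^1(\sigma_0+\sigma_P)$ by Lipschitz functions with values in $[\delta,1+P\gamma]$. Then take the maximum with $(1+P\gamma)(1-j\lambda)$ for large $j$. This enforces $\theta\le\theta(0)$, and it preserves the approximation because $\theta_P(0)=1+P\gamma$. The functional $J$ is continuous along such approximations. ■

### A. Proof of Theorem 1

Let $\mathbf x$ be uniform on the unit sphere of $\mathbb C^N$. Define $\mathcal I_N(P)=I(\mathbf x;\mathbf G)/N$ for the input $\mathbf s^*=\sqrt{NP}\,\mathbf x$. Steps 1–4 prove that

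$$P_N\to P\quad\Longrightarrow\quad\mathcal I_N(P_N)\to\mathcal I(P).\tag{11}$$

In these steps and in Appendix B, we absorb $\sqrt{P_N}$ into $\mathbf h$. Thus $\mathbf Y=\sqrt N\mathbf h\mathbf x^H+\mathbf R^{1/2}\mathbf Z$, and we keep the notation $\mathbf v=\mathbf Y\mathbf x/\sqrt N$.

*Step 1: Lower bound.* Write $\mathbf x=\boldsymbol\xi/\|\boldsymbol\xi\|$ with $\boldsymbol\xi\sim\mathcal{CN}(\mathbf 0,\mathbf I)$, so that $I(\mathbf x;\mathbf G)=I(\boldsymbol\xi;\mathbf G)$. Apply (F4) with $\mathbf K=\theta(\mathbf G)$ and $\theta\in\mathcal T_L$. Lemma 2 gives $\liminf\mathcal I_N(P_N)\ge J(\theta)$. Lemma 3 then gives the lower bound in (11).

*Step 2: The posterior.* Write $\mathbf Y=\sqrt N\mathbf U\mathbf\Sigma\mathbf V^H$, with $\mathbf U,\mathbf V$ unitary and $\mathbf\Sigma$ rectangular diagonal. Lebesgue measure for $\mathbf Y$ is the image of a product measure under which $\mathbf U$ and $\mathbf V$ are Haar. We lift the Gaussian density of $\mathbf Y$ to this product space. With $\mathbf a=\mathbf V^H\mathbf x$, it is proportional to $e^{F(\mathbf U,\mathbf a)}$, where

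$$F(\mathbf U,\mathbf a)=-N\,\mathsf{tr}(\mathbf R^{-1}\mathbf U\mathbf\Sigma\mathbf\Sigma^H\mathbf U^H)+2N\operatorname{Re}(\mathbf h^H\mathbf R^{-1}\mathbf U\mathbf\Sigma\mathbf a).$$

Given $(\mathbf V,\mathbf\Sigma)$, the vector $\mathbf a$ therefore has density $p(\mathbf a)\propto\int e^{F(\mathbf U,\mathbf a)}d\mathbf U$ with respect to the uniform measure. This density depends only on $\mathbf\Sigma$. Hence

$$I(\mathbf x;\mathbf G)\le I(\mathbf x;\mathbf V,\mathbf\Sigma)=\mathsf E\log p(\mathbf a).$$

The function $\log p$ is $N\Gamma$-Lipschitz, where $\Gamma=2\|\mathbf R^{-1}\mathbf h\|\|\mathbf\Sigma\|$. As $p$ integrates to one, $|\log p|\le2N\Gamma$. By (F2), events of vanishing probability thus contribute $o(N)$ to the expectation.

Let $\mathcal K\subset\mathcal O$ be a finite union of closed dyadic intervals, and put $\eta=\sigma_0(\mathcal O\setminus\mathcal K)$. For small dyadic $\varepsilon$, tile $\mathcal K$, up to endpoints, by intervals $\Delta_k=[\lambda_k,\lambda_k+\varepsilon)$, $1\le k\le K$. If $c<1$, add the cell $\Delta_0=\{0\}$. With constants that depend on $\mathcal K$ but not on $\varepsilon$,

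$$K\le C/\varepsilon,\qquad\sigma_0(\Delta_k)\ge\varepsilon/C,\qquad\sigma_P(\Delta_k)\ge\varepsilon/C.\tag{12}$$

Let $\mathbf a_k\in\mathbb C^{n_k}$ collect the coordinates of $\mathbf a$ whose eigenvalue of $\mathbf G$ lies in $\Delta_k$. Let $\mathbf a_*\in\mathbb C^{n_*}$ collect the rest. By Lemma 2, in probability,

$$n_k/N\to\sigma_0(\Delta_k),\qquad\|\mathbf a_k\|^2\to\sigma_P(\Delta_k),\qquad n_*/N\to\eta.\tag{13}$$

Let $\bar p$ be the average of $p$ over independent Haar rotations of the blocks $\mathbf a_k$, with $\mathbf a_*$ fixed. It is again a probability density with an $N\Gamma$-Lipschitz logarithm. We bound separately the two terms in

$$\mathsf E\log p=\mathsf E\log\bar p+\mathsf E\log(p/\bar p).$$

*Step 3: The coarse term.* Fix $\mathbf\Sigma$ and $\mathbf a$ with all $\mathbf a_k\ne\mathbf 0$. Let $\mathbf g$ have independent blocks

$$\mathbf g_k\sim\mathcal{CN}(\mathbf 0,\|\mathbf a_k\|^2\mathbf I/n_k),\qquad\mathbf g_*\sim\mathcal{CN}(\mathbf a_*,\mathbf I/N).$$

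Since $\|\mathbf a\|=1$, the relative entropy of the law of $\mathbf g$ with respect to $\mathcal{CN}(\mathbf 0,\mathbf I/N)$ is

$$D=n_*+\sum_kn_k\log\frac{n_k}{N\|\mathbf a_k\|^2}.$$

Under $\mathcal{CN}(\mathbf 0,\mathbf I/N)$, the variable $\bar p(\mathbf g/\|\mathbf g\|)$ has mean one. The Donsker–Varadhan inequality therefore gives $\mathsf E_{\mathbf g}\log\bar p(\mathbf g/\|\mathbf g\|)\le D$.

Let $\mathbf a'$ have blocks $\|\mathbf a_k\|\mathbf g_k/\|\mathbf g_k\|$ and $\mathbf a_*$. Then $\bar p(\mathbf a')=\bar p(\mathbf a)$, and the distance from $\mathbf g/\|\mathbf g\|$ to $\mathbf a'$ is at most $2\|\mathbf g-\mathbf a'\|$. The inequality $|\sqrt t-1|\le|t-1|$ gives $\mathsf E_{\mathbf g}\|\mathbf g-\mathbf a'\|^2\le n_*/N+\sum_k1/n_k$. Consequently,

$$\log\bar p(\mathbf a)\le D+2N\Gamma\Big(\frac{n_*}N+\sum_k\frac1{n_k}\Big)^{1/2}.$$

Now use (13), and then the log-sum inequality on each cell:

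$$\begin{aligned}\limsup_N\frac{\mathsf E\log\bar p}N&\le\sum_k\sigma_0(\Delta_k)\log\frac{\sigma_0(\Delta_k)}{\sigma_P(\Delta_k)}+C_0\sqrt\eta\\&\le\int_{\mathcal K\cup\{0\}}\log\theta_P\,d\sigma_0+C_0\sqrt\eta .\end{aligned}\tag{14}$$

Here $C_0$ depends on neither $\mathcal K$ nor $\varepsilon$.

*Step 4: The fine term.* The density $p$ is already invariant under rotations of $\mathbf a_0$, because $\mathbf\Sigma\mathbf a$ does not involve that block. Condition on $\mathbf\Sigma$, $\mathbf a_0$, $\mathbf a_*$ and all the block norms. The directions $\hat{\mathbf a}_k=\mathbf a_k/\|\mathbf a_k\|$, $k\ge1$, then have joint density $p/\bar p$. By (F3),

$$\mathsf E[\log(p/\bar p)\,|\,\mathbf\Sigma]\le\sum_{k=1}^K\frac{\mathsf E[\|\nabla_k\log p\|^2\,|\,\mathbf\Sigma]}{2n_k},\tag{15}$$

where $\nabla_k$ is the spherical gradient in $\hat{\mathbf a}_k$.

Let $\mathbf t$ be a unit tangent vector at $\hat{\mathbf a}_k$, so that $\operatorname{Re}\hat{\mathbf a}_k^H\mathbf t=0$. Put

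$$\mathbf t'=\mathbf t-\tfrac12\hat{\mathbf a}_k\hat{\mathbf a}_k^H\mathbf t,\qquad\mathbf\Omega=\mathbf t'\hat{\mathbf a}_k^H-\hat{\mathbf a}_k\mathbf t'^H.$$

Then $\mathbf\Omega$ is skew-Hermitian, $\mathbf\Omega\hat{\mathbf a}_k=\mathbf t$, and $\|\mathbf t'\|\le1$. Extend $\mathbf\Omega$ by zeros outside block $k$, in dimension $M$ or $N$ as needed.

By the invariance of Haar measure, we may rotate $\mathbf U$ together with $\mathbf a$. The derivative of $\log p$ along $\mathbf t$ is therefore the conditional expectation, given $(\mathbf a,\mathbf\Sigma)$, of

$$\frac{d}{du}F(\mathbf Ue^{-u\mathbf\Omega},e^{u\mathbf\Omega}\mathbf a)\Big|_{u=0}=-N\,\mathsf{tr}(\mathbf B_k\mathbf\Omega)+2N\operatorname{Re}\big(\mathbf h^H\mathbf R^{-1}\mathbf U_k[\mathbf\Sigma_k,\mathbf\Omega]\mathbf a_k\big).$$

Here $\mathbf U_k$ and $\mathbf\Sigma_k$ hold the singular vectors and values of block $k$, and $\mathbf B_k=[\mathbf U_k^H\mathbf R^{-1}\mathbf U_k,\mathbf\Sigma_k^2]$.

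The matrix $\mathbf B_k$ is skew-Hermitian, so $|\mathsf{tr}(\mathbf B_k\mathbf\Omega)|\le2\|\mathbf B_k\hat{\mathbf a}_k\|$. The singular values in the block differ by at most $C\varepsilon$. Hence $\|\mathbf B_k\|\le C\varepsilon$ and $\|[\mathbf\Sigma_k,\mathbf\Omega]\|\le C\varepsilon$. These bounds do not depend on $\mathbf t$, so Jensen's inequality gives

$$\|\nabla_k\log p\|^2\le CN^2\,\mathsf E\Big[\frac{\|\mathbf B_k\mathbf a_k\|^2}{\|\mathbf a_k\|^2}+\varepsilon^2\|\mathbf a_k\|^2\,\Big|\,\mathbf a,\mathbf\Sigma\Big].$$

Insert this in (15), and use (12) and (13). The ratio above is bounded, so the events on which (13) is inaccurate are negligible. We obtain

$$\limsup_N\frac{\mathsf E\log(p/\bar p)}N\le\frac C{\varepsilon^3}\max_{1\le k\le K}\limsup_N\mathsf E\|\mathbf B_k\mathbf a_k\|^2+C\varepsilon.\tag{16}$$

The norm bound on $\mathbf B_k$ shows only that the right side is bounded. The following lemma, proved in Appendix B, supplies the cancellation that is needed.

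*Lemma 4:* For fixed $\mathcal K$, as $\varepsilon\to0$,

$$\max_{1\le k\le K}\limsup_N\mathsf E\|\mathbf B_k\mathbf a_k\|^2=o(\varepsilon^3).$$

Add (14) and (16), and let $\varepsilon\to0$. Then let $\mathcal K$ increase to $\mathcal O$. Since $\log\theta_P\in L^1(\sigma_0)$, this proves (11).

*Step 5: Arbitrary inputs.* Statement (11) implies that $\mathcal I$ is continuous and that $\mathcal I_N\to\mathcal I$ uniformly on compact sets. Put $\gamma_N=\mathbf h^H\mathbf R^{-1}\mathbf h$ for the original $\mathbf h$. The coherent capacity gives $0\le\mathcal I_N(P)\le\log(1+P\gamma_N)$. For a random power $P'\ge0$ with $\mathsf EP'\le P$,

$$\mathsf E[\log(1+P'\gamma_N);\,P'>T]\le P\log(1+T\gamma_N)/T.\tag{17}$$

Thus $\mathsf E\mathcal I_N(P')-\mathsf E\mathcal I(P')\to0$ uniformly over such laws.

Multiplying an input by an independent Haar unitary cannot decrease $I(\mathbf s;\mathbf G)$. Indeed, every fixed rotation leaves it unchanged, and it is concave in the input law; compare [7]. We may therefore take $\mathbf s^*=\sqrt{NP'}\,\mathbf x$ with $P'$ independent of $\mathbf x$. This gives $C_N^{\rm eq}=\mathcal I_N$, and in general

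$$I(\mathbf s;\mathbf G)=N\,\mathsf E\mathcal I_N(P')+I(P';\mathbf G).$$

Given $\mathbf x$, the channel from $\sqrt{P'}$ to $\mathbf Y$ is equivalent to a scalar Gaussian channel. Hence

$$0\le I(P';\mathbf G)\le I(P';\mathbf Y|\mathbf x)\le\log(1+NP\gamma_N)=o(N).$$

It follows that $C_N(P)\to\sup_{\mathsf EP'\le P}\mathsf E\mathcal I(P')=\bar{\mathcal I}(P)$. For the Gaussian input, $P'\to P$ in probability, which gives the last claim. ■

### B. Proof of Lemma 4

Orders in $\varepsilon$ refer to the limit superior in $N$, and they are uniform in $\lambda=\lambda_k\in\mathcal K$. Define

$$g(z)=m(z)+\frac{1-c}z,\qquad\alpha=\frac{1-c}\lambda-2\operatorname{Re}g(\lambda),\qquad\mathbf A=\mathbf R^{-1}-\alpha\mathbf I .$$

The number $\alpha$ is the limiting average of $\mathbf R^{-1}$ over sample eigenvectors near $\lambda$, as computed in [4]. We use only its definition and its boundedness on $\mathcal K$.

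*Step 1: Reduction.* Put $\mathbf S_\varepsilon=(\mathbf S-\lambda\mathbf I)/\varepsilon$, $\varphi_0=1_{[0,1)}$, $\varphi_1(u)=u\varphi_0(u)$ and $\mathbf\Pi=\varphi_0(\mathbf S_\varepsilon)$. Since $\mathbf v=\mathbf U\mathbf\Sigma\mathbf a$,

$$\|\mathbf B_k\mathbf a_k\|=\|\mathbf\Pi[\mathbf A,\mathbf S-\lambda\mathbf I]\,\mathbf S^{-1/2}\mathbf\Pi\mathbf v\| ,$$

where $\mathbf S^{-1/2}$ acts on the range of $\mathbf\Pi$. There it differs from $\lambda^{-1/2}\mathbf I$ by at most $C\varepsilon$. Hence

$$\|\mathbf B_k\mathbf a_k\|\le C\varepsilon\sum_{j=0}^1\|\mathbf\Pi\mathbf A\varphi_j(\mathbf S_\varepsilon)\mathbf v\|+C\varepsilon^2\|\mathbf v\|.$$

It suffices to prove, for $\varphi=\varphi_0$ and $\varphi=\varphi_1$, that

$$\limsup_N\mathsf E\|\mathbf\Pi\mathbf A\varphi(\mathbf S_\varepsilon)\mathbf v\|^2=o(\varepsilon).\tag{18}$$

*Step 2: An exact identity.* We first prove (18) for $\varphi(u)=1/(u-\zeta)$, with fixed $\zeta\notin\mathbb R$. Constants may now depend on $\zeta$. Put

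$$z=\lambda+\varepsilon\zeta,\qquad\mathbf Q=(\mathbf S-z\mathbf I)^{-1},\qquad\mathbf u=\mathbf Q\mathbf A\mathbf Q\mathbf v.$$

We have $\varphi(\mathbf S_\varepsilon)=\varepsilon\mathbf Q$ and $\mathbf\Pi\preceq C\varepsilon^2\mathbf Q^H\mathbf Q$. Also, $\operatorname{Im}(\mathbf u^H\mathbf A\mathbf Q\mathbf v)=-\|\mathbf u\|^2\operatorname{Im}z$. Therefore

$$\mathsf E\|\mathbf\Pi\mathbf A\varphi(\mathbf S_\varepsilon)\mathbf v\|^2\le C\varepsilon^4\,\mathsf E\|\mathbf u\|^2\le C\varepsilon^3\,|\mathsf E\,\mathbf u^H\mathbf A\mathbf Q\mathbf v|.\tag{19}$$

Let $\mathbf W=\mathbf R^{-1}(\mathbf Y-\sqrt N\mathbf h\mathbf x^H)$. Then $\mathbf R^{-1}\mathbf S=\mathbf W\mathbf Y^H/N+\mathbf R^{-1}\mathbf h\mathbf v^H$. Since $\mathbf S\mathbf Q=\mathbf I+z\mathbf Q$,

$$\mathbf u^H\mathbf R^{-1}\mathbf v+z\,\mathbf u^H\mathbf R^{-1}\mathbf Q\mathbf v=\tfrac1N\mathbf u^H\mathbf W\mathbf Y^H\mathbf Q\mathbf v+(\mathbf u^H\mathbf R^{-1}\mathbf h)(\mathbf v^H\mathbf Q\mathbf v).\tag{20}$$

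Given $\mathbf x$, Gaussian integration by parts reads $\mathsf E[W_{ij}f]=\mathsf E[\partial f]$, where $\partial=\partial/\partial Y_{ij}^*$. The required derivatives are

$$\partial\mathbf Y^H=\mathbf e_j\mathbf e_i^T,\qquad\partial\mathbf Q=-\tfrac1N\mathbf Q\mathbf Y\mathbf e_j\mathbf e_i^T\mathbf Q,\qquad\partial\mathbf v=\mathbf 0,\qquad\partial\mathbf v^H=\frac{x_j^*\mathbf e_i^T}{\sqrt N}.$$

The formula for $\partial\mathbf Q$ also holds with $\mathbf Q^H$ in place of $\mathbf Q$.

Recall that $\mathbf u^H=\mathbf v^H\mathbf Q^H\mathbf A\mathbf Q^H$, and put $\tau_2=\tau(\mathbf Q^H\mathbf A\mathbf Q^H)$. Differentiate in turn $\mathbf Y^H$, $\mathbf Q$, the right factor $\mathbf Q^H$, the left factor $\mathbf Q^H$, and $\mathbf v^H$. Summing over $i,j$ gives the five terms

$$\begin{aligned}\tfrac1N\mathsf E\,\mathbf u^H\mathbf W\mathbf Y^H\mathbf Q\mathbf v=\mathsf E\big[&\mathbf u^H\mathbf Q\mathbf v-\tau(\mathbf S\mathbf Q)\,\mathbf u^H\mathbf Q\mathbf v-\tau(\mathbf Q^H)\,\mathbf u^H\mathbf S\mathbf Q\mathbf v\\&-\tau_2\,\mathbf v^H\mathbf Q^H\mathbf S\mathbf Q\mathbf v+\tau_2\,\mathbf v^H\mathbf Q\mathbf v\big].\end{aligned}$$

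The last two terms add up to $-z^*\tau_2\|\mathbf Q\mathbf v\|^2$. Substituting in (20), we obtain

$$z\,\mathsf E\,\mathbf u^H\mathbf A\mathbf Q\mathbf v=\mathsf E[\beta\,\mathbf u^H\mathbf Q\mathbf v]+\mathsf E[\mathbf u^H\mathbf r]-z^*\mathsf E[\tau_2\|\mathbf Q\mathbf v\|^2],\tag{21}$$

where

$$\beta=1-\tfrac MN-2z\operatorname{Re}\tau(\mathbf Q)-z\alpha,\qquad\mathbf r=(\mathbf v^H\mathbf Q\mathbf v)\mathbf R^{-1}\mathbf h-\mathbf R^{-1}\mathbf v-\tau(\mathbf Q^H)\mathbf v.$$

*Step 3: Estimates.* For fixed $z$, every term in (21) is bounded by a constant times $1+\|\mathbf v\|^4$. We may thus use limits in probability inside the expectations. These limits are

$$\tau(\mathbf Q)\to g(z),\qquad\mathbf v^H\mathbf Q\mathbf v\to1+zm_P(z),$$

$$\tau(\mathbf A\mathbf Q)\to g_A(z)=-\frac cz\int\frac{t^{-1}-\alpha}{1+tm(z)}\,d\nu(t).$$

The first two follow from Lemma 2. The third follows from (F1) for $z<0$, since $\mathbf S-\hat{\mathbf R}$ has rank one. Vitali's theorem extends it, with derivatives, to nonreal $z$. In particular, $\tau_2\to g_A'(z^*)$.

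Near $\mathcal K$, the quantity $|\operatorname{Im}m|$ is bounded below. Hence $g$, $g_A$ and $m_P$ are bounded and uniformly continuous there, on each side of the real axis. This has three consequences.

- We have $\|\mathbf Q\mathbf v\|^2=\operatorname{Im}(\mathbf v^H\mathbf Q\mathbf v)/\operatorname{Im}z=O(\varepsilon^{-1})$. Thus $\|\mathbf u\|=O(\varepsilon^{-3/2})$, while $\|\mathbf r\|=O(1)$.
- The choice of $\alpha$ gives $\beta=o(1)$.
- Cauchy's estimate for $g_A-g_A(z^*)$, on the disc of radius $|\operatorname{Im}z|/2$ about $z^*$, gives $\tau_2=o(\varepsilon^{-1})$.

The three terms on the right of (21) are therefore $o(\varepsilon^{-2})$, $O(\varepsilon^{-3/2})$ and $o(\varepsilon^{-2})$. Since $z$ stays away from zero, (19) proves (18) for $\varphi(u)=1/(u-\zeta)$.

*Step 4: Approximation.* The functions $1/(u-\zeta)$, $\zeta\notin\mathbb R$, span a dense subspace of $L^2(\mathbb R)$. Indeed, a function orthogonal to all of them has zero Poisson integral. Let $\psi$ be a finite linear combination of these functions. It satisfies (18) by the triangle inequality.

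The spectral measure of $\mathbf S$ at $\mathbf v$ converges to $t\,d\sigma_P(t)$. This measure has a bounded density on a neighborhood of $\mathcal K$. Outside that neighborhood, $|\psi((t-\lambda)/\varepsilon)|\le C_\psi\varepsilon$. Hence

$$\limsup_N\mathsf E\|(\varphi_j-\psi)(\mathbf S_\varepsilon)\mathbf v\|^2\le C\varepsilon\|\varphi_j-\psi\|_{L^2}^2+C_\psi\varepsilon^2,$$

where $C$ does not depend on $\psi$. Since $\|\mathbf\Pi\mathbf A\|\le C$ and $\psi$ can be taken arbitrarily close to $\varphi_j$, (18) follows. ■

### C. Proof of Theorem 2

The functions $\theta$ and $\log\theta$, for $\theta\in\mathcal T_L$, are uniformly bounded and uniformly Lipschitz. Lemma 2 therefore gives $\sup_{\mathcal T_L}|\hat J-J|\to0$ in probability. This supremum is at most $C(1+\|\mathbf s\|^2/N)$, so it also tends to zero in mean.

By Lemma 1, $r_N(\theta)\ge J(\theta)-o(1)$ uniformly on $\mathcal T_L$. The uniform convergence also gives $J(\hat\theta_L)\to\sup_{\mathcal T_L}J$ in probability. Lemma 3 now proves the first claim. Finally, $\bar{\mathcal I}(P)$ is the supremum of convex combinations of two values of $\mathcal I$, and these are obtained by time sharing. ■

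### D. Proof of Theorem 3

*Step 1: Reduction to Theorem 1.* We may take $\mathbf h=\|\mathbf h\|\mathbf e_1$. A receiver that knows $\mathbf\Phi\mathbf h$ can undo $\mathbf\Phi$ up to a Haar unitary on the last $M-1$ coordinates. Its observation is thus equivalent to the first row of $\mathbf Y$ together with $\mathbf G'=\mathbf Y'^H\mathbf Y'/N$, where $\mathbf Y'$ holds the other rows.

After conjugation and scaling, the first row is

$$\mathbf o=\mathbf s^*+\mathbf n,\qquad\mathbf n=\sqrt{\beta_N}\,\boldsymbol\xi,\qquad\beta_N=R_{11}/\|\mathbf h\|^2,$$

with $\boldsymbol\xi\sim\mathcal{CN}(\mathbf 0,\mathbf I)$. By (A3), $\|\mathbf h\|^2\to\mu_0>0$ and $\beta_N\to\beta_\infty>0$. Gaussian conditioning gives

$$\mathbf Y'=\mathbf h'\boldsymbol\xi^H+\mathbf R'^{1/2}\mathbf Z',\qquad\mathbf h'=\mathbf R_{21}/\sqrt{R_{11}},\qquad\mathbf R'=\mathbf R_{22}-\mathbf h'\mathbf h'^H.$$

This is model (1), with the noise of the first antenna as a Gaussian input. It satisfies (A1) and (A2), and it has the same $\nu$. We may assume (A3) by passing to subsequences, because the limits below do not depend on the subsequence.

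Let $b'$ be the function $b$ of this model. The Schur complement formula gives

$$\frac1{b(\rho)}=\frac\rho{\mu_0}+\frac{\beta_\infty}{1+b'(\rho)}.$$

By Lemma 2, the spectral measure of $\mathbf G'$ at $\mathbf n/\sqrt N$ converges to a measure $\sigma_{\mathbf n}$. With $\rho=1/m$, its Stieltjes transform is

$$\frac{\beta_\infty}{\rho(1+b')}=\frac1{\rho b}-\frac1{\mu_0}.$$

On $\mathcal O$, the imaginary part of this transform is $(d/|b|^2)\operatorname{Im}m$. The mass at zero is $(1-c)^+/\gamma$. Thus $d\sigma_0=\chi\,d\sigma_{\mathbf n}$, where $\chi=|b(\rho_\lambda)|^2/d(\rho_\lambda)\le\gamma$ on $\mathcal O\cup\{0\}$ and $\chi=0$ elsewhere. Theorem 1 and (10) give $I(\boldsymbol\xi;\mathbf G')/N\to\int\log(\beta_\infty\chi)\,d\sigma_0$. Equivalently,

$$\tfrac1N\mathsf H(\mathbf n|\mathbf G')\to\log(\pi e)-\int\log\chi\,d\sigma_0.\tag{22}$$

*Step 2: Converse.* The input is independent of $(\mathbf n,\mathbf G')$, so the mutual information equals $\mathsf H(\mathbf o|\mathbf G')-\mathsf H(\mathbf n|\mathbf G')$. Apply (F4) to $\mathbf o$ with $\mathbf K=\kappa(\mathbf G')$, where $\kappa$ is Lipschitz and bounded above and away from zero.

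The cross terms vanish, because $(\mathbf n,\mathbf G')$ and $(-\mathbf n,\mathbf G')$ have the same law. The matrix $\mathsf E\kappa(\mathbf G')$ is a multiple of $\mathbf I$. Using (22), we get

$$\limsup C_N^{\mathbf h}(P)\le\int\log\frac\chi\kappa\,d\sigma_0+P\int\kappa\,d\sigma_0+\int\kappa\,d\sigma_{\mathbf n}-1.$$

Let $\kappa$ approach $\chi/(1+P\chi)$, truncating and approximating as in Lemma 3. This gives the upper bound $\int\log(1+P\chi)\,d\sigma_0=\mathcal I_{\mathbf h}(P)$.

*Step 3: Achievability.* Take a Gaussian input. Apply (F4) to the error $\mathbf s^*-(\mathbf I-\kappa(\mathbf G'))\mathbf o$, given $(\mathbf o,\mathbf G')$, with $\mathbf K=(P\kappa(\mathbf G'))^{-1}$. This gives

$$\liminf C_N^{\mathbf h}(P)\ge1-\int(\log\kappa+\kappa)\,d\sigma_0-\int\frac{(1-\kappa)^2}{P\kappa}\,d\sigma_{\mathbf n}.$$

As $\kappa$ approaches $1/(1+P\chi)$, the right side tends to $\mathcal I_{\mathbf h}(P)$.

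*Step 4: The gap.* Formula (8) follows from the identity

$$(1+Pd)(1+P|b|^2/d)-|1+Pb|^2=P|b-d|^2/d.$$

On $\mathcal O$, $b$ is not real while $d$ is real. The gap is therefore positive.

By tightness, continuity of $\mathcal I$ and (17), we have $\bar{\mathcal I}(P)=\mathsf E\mathcal I(P')$ for some $P'$ with $\mathsf EP'\le P$. If $P'=0$ almost surely, then $\bar{\mathcal I}(P)=0<\mathcal I_{\mathbf h}(P)$. Otherwise, $\mathsf E\mathcal I(P')<\mathsf E\mathcal I_{\mathbf h}(P')\le\mathcal I_{\mathbf h}(P)$, because $\mathcal I_{\mathbf h}$ is concave and increasing. ■

### E. Proof of Theorem 4

Let $c<1$. Take $\theta(0)=1+P\gamma$, and for $\lambda>0$ take

$$\theta(\lambda)=\theta_+=\frac{c(1+P\gamma)}{c+P\gamma}.$$

Then (2) gives $\mathbf\Lambda=c\mathbf S/(P\gamma)$. The matrix $\theta(\mathbf G)$ depends only on the row space of $\mathbf Y$. We may therefore replace $\mathbf Y$ by $\mathbf R^{-1/2}\mathbf Y$, for which (A1)–(A3) hold. By Lemma 2, the two masses at zero converge to $1-c$ and $(1-c)/(1+P\gamma)$. Hence

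$$\mathsf E\hat J(\theta)\to(1-c)\log(1+P\gamma)+c\log\theta_+=\mathcal I_{\min}.$$

Lemma 1 gives $\liminf r_N\ge\mathcal I_{\min}$. Together with Theorem 1, it also gives $\mathcal I(P)\ge\mathcal I_{\min}$ under (A1)–(A3).

For the matching examples, take $\mathbf R=\mathrm{diag}(t,1,\dots,1)$ and $\mathbf h=\sqrt{\gamma t}\,\mathbf e_1$, with $t>0$ fixed. Then $\nu=\delta_1$ and $\mu=\gamma t\,\delta_t$. Writing $\rho=\rho_\lambda$, we have

$$\theta_P(\lambda)=\frac{|\rho+t(1+P\gamma)|^2}{|\rho+t|^2+P\gamma t^2}.\tag{23}$$

On $\mathcal O$, the imaginary part of (5) gives $|1+\rho|^2=c$, that is, $2\operatorname{Re}\rho=c-1-|\rho|^2$.

If $c<1$, choose $t=(1-c)/(1+P\gamma)$. The numerator of (23) becomes $c|\rho|^2$ and the denominator becomes $(1-t)|\rho|^2$. Thus $\theta_P=\theta_+$ on $\mathcal O$, and $\mathcal I(P)=\mathcal I_{\min}$. This proves (a).

If $c\ge1$, then $\sigma_0(\mathcal O)=1$. As $t\downarrow0$, (23) tends to one at every point of $\mathcal O$, uniformly for powers in $[0,T]$. It is also bounded by $1+T\gamma$. Dominated convergence, applied to the positive part of its logarithm, gives $\sup_{[0,T]}\mathcal I\to0$. By (17),

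$$\limsup_{t\downarrow0}\bar{\mathcal I}(P)\le P\log(1+T\gamma)/T.$$

Letting $T\to\infty$ proves (b). ■
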